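\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\He}{He}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\Phib}{\bar\Phi}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Rates and Thresholds for the Minimum Attainable Risk after Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the parameter attached to the largest of $n$ independent observations. Weinstein (2021) showed that the oracle permutation invariant (PI) rule and the oracle simple rule have asymptotically equal risks, with a difference $O(n^{-\alpha})$ for every $\alpha<1$ in the bounded normal model. We prove the optimal rate $O(1/n)$ using only part of one of his three assumptions, and extend it to every symmetric selection rule in smooth models. For normal means in an interval of fixed length $D$, the worst-case difference is $(1+o(1))D^2(e^{D^2}-1)/(16n)$. We also find its exact order for growing $D\le(1-\epsilon)\sqrt{2\log n}$, and show that equivalence fails at $D=\sqrt{2\log n}$. Finally, we answer for the normal model the open question of whether an empirical Bayes rule attains the PI bound. It does for $D\le(\frac12-\epsilon)\sqrt{2\log n}$, whereas no rule does for $D\ge\frac12\sqrt{2\log n}$. For fixed $D$ the minimax regret is $n^{-1+(1+o(1))\log\log\log n/\log\log n}$.
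\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that we observe
\begin{equation}\label{eq:model}
Y_j\stackrel{ind}{\sim}f(\cdot;\theta_j),\qquad j=1,\dots,n,
\end{equation}
where $\btheta=(\theta_1,\dots,\theta_n)$ is fixed and unknown. When nothing in the problem distinguishes one coordinate from another, it is natural to use a {\em permutation invariant} (PI) rule. The PI rule with the smallest risk at $\btheta$ is the {\em oracle PI rule}. By Theorem~1 of \citet[W21 henceforth]{W21}, it is the Bayes rule for the uniform prior on the permutations of $\btheta$, even when the target of inference is chosen from the data.

Two questions determine how useful this benchmark is. The first is {\em asymptotic equivalence}. The PI oracle involves $n!$ terms, so one would like to replace it by the {\em oracle simple rule}, which is Bayes when the parameters are i.i.d.\ from $G_n$, the empirical distribution of $\btheta$. The second is {\em uniform attainability}: can a rule that does not know $\btheta$ approach the risk of the PI oracle, uniformly in $\btheta$?

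\subsection{Compound decisions and selected parameters}

In the compound problem of \citet{R51}, where the loss is summed over all coordinates, both questions have been studied at length. Equivalence goes back to \citet{HR55}. \citet[GR09 henceforth]{GR09} gave conditions under which the total squared error risks of the two oracles differ by $O(1)$, and \citet{HNW26} treated general bounded losses. For normal means in $[-A,A]$, \citet{LH26} showed that the worst-case total regrets against the two oracles differ by $O(\min\{A^4,A\log^{3/2}n\})$. As for attainability, the empirical Bayes (EB) rule based on the nonparametric maximum likelihood estimator (NPMLE) approaches the simple oracle \citep{JZ09}. For i.i.d.\ bounded normal means, the minimax regret per coordinate has order $n^{-1}(\log n/\log\log n)^2$ \citep{PW21,CW26}.

These bounds do not show that the excess risk vanishes at a selected coordinate, which could carry a fixed share of the total. The standard example is estimation of $\theta_J$, where $J=\argmax_jY_j$; \citet{E11} advocated EB for this purpose. To our knowledge, the best equivalence result for this problem is Theorem~2 of W21, which makes three assumptions. Assumption (A1) includes a bound on the parameters and on the second moments of the pairwise likelihood ratios. Assumption (A2) imposes moment conditions of order $r>1$ on the posterior weights, and (A3) bounds inverse moments of the distribution functions at the maximum. The conclusion is that the oracle risks differ by $O(n^{-(r-1)/r})$. For bounded normal means this gives $O(n^{-\alpha})$ for every $\alpha<1$. W21 leaves open uniform attainability, as well as equivalence in other PI problems.

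\subsection{Contributions}

Theorem~\ref{thm:general} bounds the difference of the oracle risks by $6D^2\chi/(n-1)$, where $D$ is the range of the parameters and $\chi$ is an average of pairwise $\chi^2$-divergences. This improves the rate in W21 to $1/n$, and removes (A2), (A3) and the rest of (A1). Theorem~\ref{thm:all} gives the rate $1/n$ for every PI selection rule in a smooth one-parameter model.

For normal means, Theorem~\ref{thm:normal} shows that the rate is optimal, identifies the constant, and gives the exact order of the difference when $D$ grows with $n$. Theorem~\ref{thm:EB} addresses attainability. When $D=\gamma\sqrt{2\log n}$, the two theorems give three regimes:
\begin{center}
\begin{tabular}{lll}
\hline
 & Worst-case gap between oracles & PI bound attainable?\\
\hline
$0<\gamma<1/2$ & $n^{-(1-2\gamma^2)+o(1)}$ & yes, by an EB rule\\
$1/2\le\gamma<1$ & $n^{-2(1-\gamma)^2+o(1)}$ & no\\
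$\gamma\ge1$ & bounded away from zero & no\\
\hline
\end{tabular}
\end{center}
In particular, equivalence of the oracles does not imply that their risk can be attained.

\subsection{Organization}

Section~\ref{sec:oracle} defines the oracles, and Section~\ref{sec:delete} proves two lemmas used to compare them. Sections~\ref{sec:equiv} and~\ref{sec:EB} present the results on equivalence and attainability. Section~\ref{sec:disc} discusses what remains open. The longer proofs are in the Appendix.

\section{Oracle rules for a selected parameter}\label{sec:oracle}

Assume \eqref{eq:model}, where $n\ge2$, $\btheta\in[0,D]^n$, and $f_j=f(\cdot;\theta_j)$ is a Lebesgue density on $\mathbb R$ with distribution function $F_j$. Any other interval of length $D$ reduces to $[0,D]$ by translating the parameter. Put $Y^*=\max_jY_j$ and $R(\btheta,\delta)=\EE(\delta-\theta_J)^2$. Expectations are taken at the fixed $\btheta$ unless stated otherwise.

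An estimator of $\theta_J$ is PI when it is measurable with respect to $\calO$, the $\sigma$-field of the order statistics. Hence the PI oracle is $\delta_{PI}=\EE(\theta_J\mid\calO)$. For a distribution $G$, write
$$
f_G(y)=\int f(y;\theta)\,dG(\theta),\qquad t_G(y)=\frac{1}{f_G(y)}\int\theta f(y;\theta)\,dG(\theta).
$$
The simple oracle, and the best function of the winning value $Y^*$, are respectively
$$
\delta_S=t_{G_n}(Y^*)=\sum_j\theta_jp_j(Y^*),\qquad
\delta_W=\EE(\theta_J\mid Y^*)=\sum_j\theta_jq_j(Y^*),
$$
where $p_j\propto f_j$ and $q_j\propto f_j/F_j$ are normalized to sum to one. The formula for $q$ follows from the joint density $f_j(y)\prod_{k\ne j}F_k(y)$ of $(J,Y^*)$. W21 uses both descriptions for the simple oracle. They differ slightly, and our results on $\theta_J$ cover both. Define the gaps
$$
\Delta_S=R(\btheta,\delta_S)-R(\btheta,\delta_{PI}),\qquad
\Delta_W=R(\btheta,\delta_W)-R(\btheta,\delta_{PI}).
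$$
By orthogonality, with $g(y)=\Var(\delta_{PI}\mid Y^*=y)$,
\begin{equation}\label{eq:pyth}
\Delta_W=\EE g(Y^*),\qquad \Delta_S=\EE(\delta_S-\delta_{PI})^2=\Delta_W+\EE(\delta_S-\delta_W)^2.
\end{equation}

Let $P_k^y$ be the law of $Y_k$ given $Y_k\le y$. Given $(J,Y^*)=(j,y)$, the other observations are independent with laws $P_k^y$, $k\ne j$. Let $N$ be the unordered sample they form, and $Q_j$ its conditional law. For fixed $y$, write $\delta_{PI}=\delta_W+h(N)$, where $|h|\le D$. Put $v_j=Q_jh:=\int h\,dQ_j$ and $\bar v=n^{-1}\sum_kv_k$. Since $h(N)$ is the conditional mean of $\theta_J-\delta_W$,
\begin{equation}\label{eq:g}
g(y)=\sum_jq_jQ_jh^2=\sum_jq_j(\theta_j-\delta_W)(v_j-\bar v).
\end{equation}
We will also use the fact that
\begin{equation}\label{eq:T}
T:=-\log\prod_kF_k(Y^*)\quad\text{is standard exponential},
\end{equation}
because $\prod_kF_k$ is the distribution function of $Y^*$. The letters $c$ and $C$ denote positive constants that may change from line to line.

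\section{Deleting one observation}\label{sec:delete}

By \eqref{eq:g}, the gap depends on how much an unordered sample reveals about which of its members was deleted. Let $X_k\sim P_k$, $k\le n$, be independent, with mutually absolutely continuous laws, and put $L_{jk}=dP_j/dP_k$. Let $N_j$ be the unordered sample $\{X_k:k\ne j\}$, and $Q_j$ its law.

The reduction to such laws is due to GR09, as is the idea of moving a discrepancy in one coordinate to a random other coordinate. The first lemma puts this idea in dual form using the projection of \citet{H68}, and adds a truncated version.

\begin{lemma}\label{lem:proj}
For a bounded function $h$, put $v_j=Q_jh$. There are numbers $\sigma_{jk}\ge0$, with $\sum_k\sigma_{jk}^2\le Q_jh^2$ for every $j$, such that for all $j,k$ and every measurable set $B$,
\begin{align}
|v_j-v_k|&\le\chi^2(P_j\|P_k)^{1/2}\sigma_{jk},\label{eq:proj1}\\
P_j(B)\,|v_j-v_k|&\le\Big(\int_BL_{jk}^2\,dP_k\Big)^{1/2}\sigma_{jk}+P_j(B^c)^{1/2}\sigma_{kj}.\label{eq:proj2}
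\end{align}
\end{lemma}

\begin{proof}
Set $\sigma_{jj}=0$. For $k\ne j$ let $\psi_{jk}(x)=\EE h(\{X_i:i\ne j,k\}\cup\{x\})$ and $\sigma_{jk}^2=\Var_{P_k}\psi_{jk}$. Since $\psi_{jk}(X_k)=\EE(h(N_j)\mid X_k)$, independence and Bessel's inequality give $\sum_k\sigma_{jk}^2\le Q_jh^2$. The function $\psi=\psi_{jk}$ equals $\psi_{kj}$, so $v_j=P_k\psi$ and $v_k=P_j\psi$. Therefore
\begin{align*}
v_k-v_j&=\int(\psi-v_j)(L_{jk}-1)\,dP_k,\\
P_j(B)(v_k-v_j)&=\int_B(\psi-v_j)L_{jk}\,dP_k+\int_{B^c}(\psi-v_k)\,dP_j.
\end{align*}
Now apply the Cauchy--Schwarz inequality to each integral.
\end{proof}

Bounds of order $1/n$ on divergences between such laws appear in GR09 and in \citet{HNW26}. We need the leading constant and a pointwise formula. Both come from exchanging coordinates twice.

\begin{lemma}\label{lem:swap}
Let $n\ge4$ and $j\ne l$. Put $s_k=(L_{jk}-L_{lk})(X_k)$, $r_k=1-L_{lk}(X_k)$, and
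$$
U_{jl}=\frac{1}{(n-2)(n-3)}\sum_{\substack{k,k'\notin\{j,l\}\\k\ne k'}}\big(s_k+r_ks_{k'}+r_kr_{k'}s_l\big).
$$
Then $(dQ_l/dQ_j)(N_j)-1=\EE(U_{jl}\mid N_j)$. With $\omega=\max_{j,l,k}\int(L_{jk}-L_{lk})^2dP_k$,
\begin{equation}\label{eq:chi}
\chi^2(Q_l\|Q_j)\le\frac{\omega}{n-2}+\frac{2(\omega^2+\omega^3)}{(n-2)(n-3)}.
\end{equation}
\end{lemma}

\begin{proof}
For bounded $h$ we have $Q_lh-Q_jh=\EE[h(N_j)s_l]$. Suppose that $H$ is symmetric in $(X_k,X_l)$. In these two coordinates, $\EE[H(1-r_k)s_l]$ integrates $H$ against $P_l\otimes(P_j-P_l)$, and $\EE[Hs_k]$ integrates it against $(P_j-P_l)\otimes P_l$. The two integrals agree, so
$$
\EE[Hs_l]=\EE[H(s_k+r_ks_l)].
$$
Apply this first with $H=h(N_j)$ and the index $k$, and then with $H=h(N_j)r_k$ and the index $k'$. Averaging over $k,k'$ gives $Q_lh-Q_jh=\EE[h(N_j)U_{jl}]$, which is the first claim.

Each $s_k$ and $r_k$ has mean zero and variance at most $\omega$. Thus two monomials in $U_{jl}$ are orthogonal unless they involve the same set of indices. It follows that $\EE U_{jl}^2$ is at most the right side of \eqref{eq:chi}, and Jensen's inequality finishes the proof.
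\end{proof}

\section{Asymptotic equivalence}\label{sec:equiv}

\subsection{General models}

Define
$$
\chi=\max_j\frac1n\sum_k\chi^2(f_j\|f_k).
$$
Assumption (A1) of W21 implies that $D$ and $\chi$ are bounded.

\begin{theorem}\label{thm:general}
For every $n\ge2$ and $\btheta\in[0,D]^n$,
$$
0\le\Delta_W\le\Delta_S\le\frac{6D^2\chi}{n-1}.
$$
\end{theorem}

\begin{proof}
We may assume $\chi<\infty$. Put $F=n^{-1}\sum_kF_k$ and $\beta=\max_j|F_j/F-1|$. By convexity $\chi^2(f_j\|f_{G_n})\le\chi$, so Cauchy--Schwarz gives $(F_j-F)^2\le\chi F(1-F)$. Hence $\beta^2\le\chi(1/F-1)$.

Condition on $Y^*=y$, and suppose first that $\beta(y)\le1/2$. Since $dP_j^y/dP_k^y=(F_k/F_j)f_j/f_k$, with the distribution functions evaluated at $y$,
$$
\chi^2(P_j^y\|P_k^y)\le\frac{F_k^2}{F_j^2}\int\Big(\frac{f_j}{f_k}-1\Big)^2dP_k^y
\le\frac{F_k}{F_j^2}\chi^2(f_j\|f_k)\le\frac6F\chi^2(f_j\|f_k).
$$
Averaging \eqref{eq:proj1} over $k$ and using Cauchy--Schwarz gives $(v_j-\bar v)^2\le6\chi\,Q_jh^2/(nF)$. Also $\sum_jq_j(\theta_j-\delta_W)^2\le D^2/4$. Thus \eqref{eq:g} yields $g^2\le(D^2/4)\cdot6\chi g/(nF)$, that is, $g\le3D^2\chi/(2nF)$. Furthermore $p_j\propto q_jF_j$, so
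$$
|\delta_S-\delta_W|=\frac{|\sum_jq_j(\theta_j-\delta_W)(F_j/F-1)|}{\sum_jq_jF_j/F}\le D\beta.
$$
If instead $\beta(y)>1/2$, then $(\delta_S-\delta_{PI})^2\le D^2\le4D^2\beta^2$. In both cases,
$$
\EE[(\delta_S-\delta_{PI})^2\mid Y^*=y]\le\frac{3D^2\chi}{2nF(y)}+4D^2\chi\Big(\frac1{F(y)}-1\Big).
$$
By the arithmetic--geometric mean inequality and \eqref{eq:T}, $\EE[1/F(Y^*)]\le\EE e^{T/n}=n/(n-1)$. Taking expectations proves the bound.
\end{proof}

\subsection{Arbitrary selection rules}

Let $J_i$ be the label of the $i$th order statistic $Y_{(i)}$. The PI oracle uses the posterior $\Pi_{ij}=\PP(J_i=j\mid\calO)$, and the simple oracle uses $p_j(Y_{(i)})$. We compare the two for all ranks at once, under the following assumption.
\begin{itemize}
\item[\bf(B)] The densities $f(\cdot;t)$, $t\in[0,D]$, are positive on the same set and continuously differentiable in $t$. For some $K<\infty$ and all $s,t\in[0,D]$,
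$$
\int\Big|\frac{\partial_tf(y;t)}{f(y;s)}\Big|^8f(y;s)\,dy\le K.
$$
\end{itemize}
The normal model with bounded means satisfies (B).

\begin{theorem}\label{thm:all}
Under (B), there is a constant $C=C(D,K)$ such that for all $n$ and all $\btheta\in[0,D]^n$,
$$
\EE\max_{i\le n}\Big(\sum_j|\Pi_{ij}-p_j(Y_{(i)})|\Big)^2\le\frac Cn.
$$
\end{theorem}

\begin{corollary}
Assume (B). Take any PI selection rule, and let the loss be the average squared error over the selected parameters, or zero if none is selected. Then the risk of the estimates $t_{G_n}(Y_j)$ exceeds that of the PI oracle by at most $CD^2/n$.
\end{corollary}

\begin{proof}
A PI selection rule chooses an $\calO$-measurable set of ranks. Given $\calO$, the excess loss is therefore the average of $\{\sum_j\theta_j(\Pi_{ij}-p_j(Y_{(i)}))\}^2$ over the selected ranks $i$. Apply Theorem~\ref{thm:all}.
\end{proof}

This covers, for example, selecting the largest $m$ observations for any $m$, or the rejections of the Benjamini--Hochberg procedure.

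\subsection{The normal model}

We return to estimating $\theta_J$, and from now on take $Y_j\sim\mathcal N(\theta_j,1)$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\Phib=1-\Phi$. Define $b=b_n$ by $\Phib(b)=1/n$, so that $b\le\sqrt{2\log n}$ and $b\sim\sqrt{2\log n}$. Let $\Gamma_n(D)$ be the supremum over $\btheta\in[0,D]^n$ of either $\Delta_S$ or $\Delta_W$. The next theorem holds for both choices.

\begin{theorem}\label{thm:normal}
In the normal model:
\begin{enumerate}[label=(\roman*)]
\item For fixed $D>0$, $\ \lim_{n\to\infty}n\Gamma_n(D)=D^2(e^{D^2}-1)/16$.
\item For each $\epsilon\in(0,1)$ there is $n_0$ such that, for $n\ge n_0$ and $0<D\le(1-\epsilon)b$,
$$
\Gamma_n(D)\asymp\frac{D^2(e^{D^2}-1)\,\Phi(b-2D)}{n},
$$
where the implied constants depend only on $\epsilon$.
\item If $b-D_n\ge\sqrt{\log\log n}$, then $\Gamma_n(D_n)\to0$. If $b-D_n$ is bounded above, then $\liminf_n\Gamma_n(D_n)>0$.
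\end{enumerate}
\end{theorem}

In the setting $|\theta_j|\le A$ of W21, the limit in (i) is $A^2(e^{4A^2}-1)/4$. It is approached by placing a vanishing fraction of the means at the upper endpoint and the rest at the lower endpoint, so that the two groups are about equally likely to produce the winner.

\section{Uniform attainability}\label{sec:EB}

Define the minimax regret against the PI oracle by
$$
\calR_n(D)=\inf_\delta\sup_{\btheta\in[0,D]^n}\{R(\btheta,\delta)-R(\btheta,\delta_{PI})\},
$$
where the infimum is over all estimators. Let $\hat G$ maximize $\prod_jf_G(Y_j)$ over distributions on $[0,D]$, with the maximizer chosen as a measurable function of the order statistics. Let $\hat\calR_n(D)$ be the supremum above for the EB rule $\delta=t_{\hat G}(Y^*)$, so that $\calR_n\le\hat\calR_n$.

\begin{theorem}\label{thm:EB}
In the normal model:
\begin{enumerate}[label=(\roman*)]
\item For fixed $D>0$, both $\calR_n(D)$ and $\hat\calR_n(D)$ are of the form
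$$
\frac1n\exp\{(1+o(1))\ell_n\},\qquad \ell_n=\frac{\log n\,\log\log\log n}{\log\log n}.
$$
\item If $D_n=o(b)$, then $\hat\calR_n(D_n)\le n^{-1+o(1)}$. For each $\epsilon\in(0,1/2)$ there is $c>0$ such that $\hat\calR_n(D)\le n^{-c}$ for all large $n$ and all $D\le(1/2-\epsilon)b$.
\item There is an absolute constant $c>0$ such that $\calR_n(D)\ge c\sqrt{\log n}$ for all large $n$ and all $D\ge b/2$.
\end{enumerate}
\end{theorem}

For bounded means, then, the PI bound is attainable. However, the regret exceeds $1/n$ by more than any power of $\log n$, unlike the regret for a typical coordinate. A bound on the means need not be known: by (ii) and translation, maximizing the likelihood over distributions on $[-\log\log n,\log\log n]$ gives regret $n^{-1+o(1)}$ for every fixed bound.

The value $b/2$ is also where the detection boundary for sparse normal mixtures changes form \citep{I97,DJ04}, and the proof of (iii) uses such a mixture. From that value on, a group of large means can be too rare to detect reliably and still affect the best estimate of $\theta_J$.

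\section{Discussion}\label{sec:disc}

With bounded parameters, selection does not increase the order of the gap between the oracles, which is $1/n$ as in the per-coordinate bound of GR09. Its cost appears in estimating the oracle rule. In the normal model, attainability fails at half the range at which equivalence fails.

Several questions remain. The two thresholds are located to first order, but the behavior inside the windows left by Theorems~\ref{thm:normal}(iii) and~\ref{thm:EB} is not determined. We have not found the exact exponent of $\calR_n(\gamma b)$ for $0<\gamma<1/2$. Theorem~\ref{thm:EB} concerns only the largest normal observation, and all of our results assume independent observations.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:all}}

We may assume $n\ge4$. Apply Lemma~\ref{lem:swap} with $X_k=Y_k$, and put $U_{jj}=0$ and $U^*=\max_{j,l}|U_{jl}|$. Fix a rank $i$. Let $Z_j$ be the density of $Q_j$, evaluated at the sample with $Y_{(i)}$ removed, and write $p_j=p_j(Y_{(i)})$. Bayes' formula gives $\Pi_{ij}=p_jZ_j/\sum_lp_lZ_l$, so
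$$
p_j-\Pi_{ij}=\sum_lp_l\,\Pi_{ij}(Z_l/Z_j-1).
$$
The variable $Y_j$ is independent of $(U_{jl},N_j)$. On the event $\{J_i=j\}$, Lemma~\ref{lem:swap} therefore gives $Z_l/Z_j-1=\EE(U_{jl}\mid N_j,Y_j)$. Both this event and $\calO$ are determined by $(N_j,Y_j)$, so
$$
\Pi_{ij}(Z_l/Z_j-1)=\EE(U_{jl}\one\{J_i=j\}\mid\calO).
$$
Consequently $\sum_j|p_j-\Pi_{ij}|\le\EE(U^*\mid\calO)$. The right side does not depend on $i$, so it suffices to show that $\|U^*\|_2\le Cn^{-1/2}$.

Put $\xi_k(t)=f(Y_k;t)/f(Y_k;\theta_k)-1$ and $\bar\xi=n^{-1}\sum_k\xi_k$, and let
$$
S=\sup_t|\bar\xi(t)|,\qquad B=1+\max_k\sup_t|\xi_k(t)|.
$$
Since $\xi_k(\theta_k)=0$, we have $\sup_t|\xi_k(t)|\le\int_0^D|\xi_k'|$, which is bounded in $L^8$ by (B). Hence $\|B\|_8\le Cn^{1/8}$. Each $\xi_k(t)$ has mean zero, and by Fubini's theorem so does $\xi_k'(t)$ for almost every $t$. The bound $S\le|\bar\xi(0)|+\int_0^D|\bar\xi'|$ and the Marcinkiewicz--Zygmund inequality then give $\|S\|_8\le Cn^{-1/2}$.

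In Lemma~\ref{lem:swap} we have $s_k=\xi_k(\theta_j)-\xi_k(\theta_l)$ and $r_k=-\xi_k(\theta_l)$. Their sums over $k\notin\{j,l\}$ are at most $C(nS+B)$ in absolute value. Writing each sum over $k\ne k'$ as a product of two sums minus its diagonal, we obtain $U^*\le C(S+BS^2+B^3/n)$. By H\"older's inequality,
$$
\|U^*\|_2\le C\big(\|S\|_2+\|B\|_4\|S\|_8^2+\|B\|_6^3/n\big)\le Cn^{-1/2}.\eqno\square
$$

\subsection{Proof of Theorem~\ref{thm:normal}}

By \eqref{eq:pyth}, it suffices to bound $\Delta_S$ from above and $\Delta_W$ from below. Throughout, $n$ is large and
$$
u=b-D,\qquad\kappa=e^{D^2}\Phi(b-2D)/n.
$$
We use Mills' ratio: $\Phib(x)\asymp\phi(x)/(1+x)$ for $x\ge0$, and $\Phib(x)\sim\phi(x)/x$ as $x\to\infty$.

\paragraph{Step 1: comparing $\delta_S$ and $\delta_W$.}
Let $w(y)=\Phib(y-D)$, so that $F_j\ge1-w$ for all $j$. Then $q_j\ge(1-w)p_j$, which gives $|\delta_S-\delta_W|\le Dw(Y^*)$. The function $w$ decreases and $w/\Phib$ increases, so $w(y)\le\Phib(u)\max\{1,n\Phib(y)\}$. Also $n\Phib(Y^*)\le\sum_k(1-F_k(Y^*))\le T$. Hence $w(Y^*)\le\Phib(u)(1+T)$. By \eqref{eq:T} and Markov's inequality,
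\begin{equation}\label{eq:w}
\EE w(Y^*)\le2\Phib(u),\quad
\EE(\delta_S-\delta_W)^2\le5D^2\Phib(u)^2,\quad
\PP(Y^*<D+1)\le C\Phib(u)^2.
\end{equation}

\paragraph{Step 2: the upper bound in (i).}
Condition on $Y^*=y$ and put $\pi=\delta_W/D$. We may assume $0<\pi<1$, since otherwise $g=0$. Define the mixtures
$$
Q^+=\sum_j\frac{q_j\theta_j}{D\pi}Q_j,\qquad Q^-=\sum_j\frac{q_j(D-\theta_j)}{D(1-\pi)}Q_j.
$$
The law of $N$ is $Q=\sum_jq_jQ_j=\pi Q^++(1-\pi)Q^-$, and $h=D\pi(1-\pi)\,d(Q^+-Q^-)/dQ$. Convexity of $1/x$, followed by joint convexity of the $\chi^2$-divergence, gives
$$
g\le\frac{D^2}{16}\big\{\pi\chi^2(Q^-\|Q^+)+(1-\pi)\chi^2(Q^+\|Q^-)\big\}
\le\frac{D^2}{16}\max_{j,l}\chi^2(Q_l\|Q_j).
$$
Put $s=\theta_j-\theta_k$ and $t=\theta_l-\theta_k$. The points $0,s,t$ lie in an interval of length $D$, so $|s^m-t^m|\le D^m$ and
$$
\int\frac{(f_j-f_l)^2}{f_k}=e^{s^2}+e^{t^2}-2e^{st}=\sum_{m\ge1}\frac{(s^m-t^m)^2}{m!}\le e^{D^2}-1.
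$$
By the triangle inequality in $L^2(1/f_k)$, the constant $\omega$ of Lemma~\ref{lem:swap} for the laws $P_k^y$ satisfies
$$
\sqrt\omega\le(e^{D^2}-1)^{1/2}+2e^{D^2/2}\{1/\Phi(y-D)-1\}.
$$
For fixed $D$, \eqref{eq:chi} now gives $ng(y)\le D^2(e^{D^2}-1)/16+o(1)$, uniformly in $\btheta$ and $y\ge b/2$. Moreover $\PP(Y^*<b/2)\le e^{-n\Phib(b/2)}=o(1/n)$ and $\Phib(u)^2=n^{-2+o(1)}$. The upper bound follows from \eqref{eq:pyth} and \eqref{eq:w}.

\paragraph{Step 3: the upper bounds in (ii) and (iii).}
We claim that
\begin{equation}\label{eq:upper}
\Delta_S\le CD^2\{\kappa+\Phib(u)^2\}\qquad\text{whenever }u\ge1.
\end{equation}
Condition on $Y^*=y\ge D+1$, so that $F_j(y)\ge1/2$ for all $j$. For $B_j=[\theta_j-u,\theta_j+u]$ we have $P_j^y(B_j)\ge1/2$ and $P_j^y(B_j^c)\le4\Phib(u)$. With $d=\theta_j-\theta_k$,
$$
\int_{B_j}\Big(\frac{dP_j^y}{dP_k^y}\Big)^2dP_k^y\le4\int_{-u}^ue^{dz+d^2/2}\phi(z)\,dz\le4e^{D^2}\Phi(u-D)=4n\kappa,
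$$
because the middle integral is even in $d$ and increasing in $|d|$. For any bounded $h$, \eqref{eq:proj2} thus gives $|v_j-v_k|\le4(n\kappa)^{1/2}\sigma_{jk}+4\Phib(u)^{1/2}\sigma_{kj}$. Multiply by $q_j/n$ and sum over $j,k$. Apply Cauchy--Schwarz over $k$ in the first term and over $j$ in the second, and then Jensen's inequality. This yields
\begin{equation}\label{eq:two}
\sum_jq_j|Q_jh-\bar Qh|\le\lambda\big\{(Qh^2)^{1/2}+(\bar Qh^2)^{1/2}\big\},\qquad
\lambda^2=16\Big\{\kappa+\Phib(u)\sum_jq_j^2\Big\},
\end{equation}
where $Q=\sum_jq_jQ_j$ and $\bar Q=n^{-1}\sum_kQ_k$.

Now take $h$ as in \eqref{eq:g}, so that $Qh^2=g$ and $|h|\le D$. Applying \eqref{eq:two} to $h^2$ gives $|g-\bar Qh^2|\le\lambda D\{\sqrt g+(\bar Qh^2)^{1/2}\}$, whence $(\bar Qh^2)^{1/2}\le\sqrt g+\lambda D$. Applying \eqref{eq:two} to $h$ and using \eqref{eq:g} then gives $g\le\lambda D(2\sqrt g+\lambda D)$. Therefore $g\le6\lambda^2D^2$.

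The density of $Y^*$ is $(\sum_jf_j/F_j)\prod_kF_k$, and $f_j(y)\le\phi(y-D)$ for $y\ge D$. Since $\sum_jq_j^2\le\max_jq_j$,
$$
\EE\Big[\one\{Y^*\ge D+1\}\sum_jq_j(Y^*)^2\Big]\le2\int\phi(y-D)\PP(Y^*\le y)\,dy=2\EE w(Y^*).
$$
Together with \eqref{eq:pyth} and \eqref{eq:w}, this proves \eqref{eq:upper}.

For $D\le b/2$, the upper bound in (ii) follows from Theorem~\ref{thm:general}, since $\chi\le e^{D^2}-1$. For $b/2\le D\le b$, Mills' ratio gives
$$
\kappa\asymp\frac{e^{-u^2}}{b(1+2D-b)},\qquad\Phib(u)^2\asymp\frac{e^{-u^2}}{(1+u)^2}.
$$
If $u\ge\epsilon b$, then $\Phib(u)^2\le C\epsilon^{-2}\kappa$, which completes the upper bound in (ii). If $u=\sqrt{\log\log n}$, the right side of \eqref{eq:upper} tends to zero. Since $\Gamma_n$ is nondecreasing in $D$, the first part of (iii) follows.

\paragraph{Step 4: the lower bounds in (i) and (ii).}
Let $k$ of the means equal $D$ and the rest equal $0$, and condition on $Y^*=y$. Let $P$ and $P'$ be the laws $\mathcal N(0,1)$ and $\mathcal N(D,1)$ truncated above at $y$. Put $\mu=\chi^2(P'\|P)$ and
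$$
L(x)=\frac{dP'}{dP}(x)=e^{Dx-D^2/2}\frac{\Phi(y)}{\Phi(y-D)},\qquad x\le y.
$$
The probability $\pi=\PP(\theta_J=D\mid Y^*=y)$ satisfies $\pi/(1-\pi)=kL(y)/(n-k)$.

Consider the $\calO$-measurable statistic $H=\sum_{j\ne J}L(Y_j)$. Its conditional mean is smaller by $P'L-PL=\mu$ when $\theta_J=D$ than when $\theta_J=0$. Hence, conditionally on $Y^*=y$,
$$
\Cov(\delta_{PI},H)=\Cov(\theta_J,H)=-D\pi(1-\pi)\mu,
$$
and $\Var H\le n\mu+k\Var_{P'}L+\mu^2\le n\mu+kP'(L-1)^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:lower}
g(y)\ge\frac{D^2\pi^2(1-\pi)^2\mu^2}{n\mu+kP'(L-1)^2}.
\end{equation}

For (i), take $k=\lfloor1/\Phib(u)\rfloor$, so that $k\to\infty$ and $k=o(n)$. The maximum of each group is $b+o_P(1)$. For $y=b+o(1)$, Mills' ratio gives $\pi/(1-\pi)\sim(u/b)e^{D(y-b)}\to1$. Also $\mu\to e^{D^2}-1$, and $P'(L-1)^2$ stays bounded. So $n$ times the right side of \eqref{eq:lower}, evaluated at $Y^*$, tends in probability to $D^2(e^{D^2}-1)/16$. Fatou's lemma completes the proof of (i).

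For (ii), let constants depend on $\epsilon$ and take $k=\lfloor1/(2\Phib(u))\rfloor$, so that $1\le k\le n/2$. For $y\in[b,b+1/b]$ we have $n\phi(y)\asymp b$ and $k\phi(y-D)\asymp u\asymp b$. Thus $kL(y)\asymp n$ and $\pi(1-\pi)\ge c$. Since $L$ is increasing, $kP'(L-1)^2\le kL(y)\mu\le Cn\mu$. So \eqref{eq:lower} gives $g(y)\ge cD^2\mu/n$. On the same interval the density of $Y^*$ is at least $(n-k)\phi(y)\Phi(b)^n\Phi(u)^k\ge cb$, so the interval has probability at least $c$.

It remains to show that $\mu\ge c(e^{D^2}-1)\Phi(b-2D)$. If $D\le1$, then $L(1)-L(0)\ge D/2$, and $P$ gives mass at least $1/10$ to each of $(-\infty,0]$ and $[1,y]$. Thus $\mu=\Var_PL\ge cD^2$, as required. If $D\ge1$, use
$$
1+\mu=e^{D^2}\Phi(y-2D)\frac{\Phi(y)}{\Phi(y-D)^2}\ge n\kappa.
$$
Here $n\kappa\ge e\Phi(b/2)\ge2$ for $1\le D\le b/4$, and $n\kappa\ge e^{D^2}\Phib(D)\ge2$ for $b/4\le D\le b$. Hence $\mu\ge n\kappa/2$, which proves (ii).

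\paragraph{Step 5: the lower bound in (iii).}
Suppose that $b-D_n\le a$ for a constant $a\ge0$, and take $\btheta=(b-a,b-a-1,0,\dots,0)$. The law of $(V_1,V_2)=(Y_1-b,Y_2-b)$ does not depend on $n$. Let $V^+$ and $V^-$ be the larger and the smaller of the two, and define
\begin{align*}
\Lambda&=\PP(V_1>V_2\mid V^+,V^-)=(1+e^{V^--V^+})^{-1},\\
\eta(V^+,V^-)&=\one\{V^->1\}\,\{\Lambda-\EE(\Lambda\mid V^+,V^->1)\}.
\end{align*}
Then $|\eta|\le1$, $\EE(\eta\mid V^+)=0$, and $\EE[\one\{V_1>V_2\}\eta]=\EE\eta^2=:c_0>0$.

Let $H$ be $\eta$ evaluated at the two largest of $Y_1-b,\dots,Y_n-b$. Outside an event of probability at most $n\Phib(b+1)\le e^{-b}$, all of $Y_3,\dots,Y_n$ are at most $b+1$. In that case, regarding $\delta_W$ as a function of the maximum,
$$
(\theta_J-\delta_W(Y^*))H=\big(\theta_2+\one\{V_1>V_2\}-\delta_W(b+V^+)\big)\,\eta(V^+,V^-).
$$
Both sides are always bounded by $b$ in absolute value, and the right side has mean $c_0$. Since $H$ is $\calO$-measurable and $|H|\le1$,
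$$
\Delta_W^{1/2}\ge\EE[(\delta_{PI}-\delta_W)H]=\EE[(\theta_J-\delta_W)H]\ge c_0-2be^{-b}.\eqno\square
$$

\subsection{Proof of the upper bounds in Theorem~\ref{thm:EB}}

Throughout this subsection $0<D\le b/2$ and $n$ is large. Write $H^2(G,G')=\int(\sqrt{f_G}-\sqrt{f_{G'}})^2$. The first lemma is a version of the Hellinger bound of \citet{Z09}. We include a proof for the constrained estimator.

\begin{lemma}\label{lem:hell}
For an absolute constant $C_0$, $\ \PP\{H^2(\hat G,G_n)>C_0b^4/n\}\le2n^{-2}$.
\end{lemma}

\begin{proof}
With probability at least $1-2n\Phib(5b/2)\ge1-n^{-2}$, all observations lie in $[-3b,3b]$. For $y$ in this interval, $|Dy|\le2b^2$ and
$$
\frac{f_G(y)}{\phi(y)}=\sum_{l\ge0}m_l(G)\frac{(Dy)^l}{l!}\ge e^{-2b^2},\qquad
m_l(G)=\int(\theta/D)^le^{-\theta^2/2}dG(\theta)\in[0,1].
$$
Partition the distributions on $[0,D]$ into at most $e^{Cb^4}$ cells, by specifying each $m_l$, $l\le\lceil20b^2\rceil$, to within $e^{-6b^2}$. For $G,G'$ in one cell the two series differ by at most $2e^{-4b^2}$, so $f_G\le(1+1/n)f_{G'}$ on $[-3b,3b]$.

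Call $G$ bad if $H^2(G,G_n)>C_0b^4/n$, and choose a bad representative from each cell that contains one. The likelihood of $\hat G$ is at least that of $G_n$. So if $\hat G$ is bad and all observations lie in $[-3b,3b]$, some representative $G'$ satisfies $\prod_j(f_{G'}/f_{G_n})(Y_j)\ge e^{-1}$. By independence and the arithmetic--geometric mean inequality,
$$
\EE\prod_j\sqrt{(f_{G'}/f_{G_n})(Y_j)}\le\Big(\int\sqrt{f_{G'}f_{G_n}}\Big)^n\le e^{-C_0b^4/2}.
$$
Markov's inequality and a union bound finish the proof when $C_0$ is large.
\end{proof}

Few observations fall near $Y^*$, so Hellinger accuracy must be extrapolated to that point. Define $y_0$ by $n\Phib(y_0)=2\log n$, and let $\calI=[y_0,3b]$. Then $y_0\sim b$, $\PP(Y^*\notin\calI)\le2n^{-2}$, and $\phi(y)\le Cb^3/n$ on $\calI$. Below, $\EE_\theta$ denotes expectation under $\mathcal N(\theta,1)$.

\begin{lemma}\label{lem:kernel}
Suppose that for each $y\in\calI$ there are functions $K_0,K_1$ such that, for $m=0,1$ and all $\theta\in[0,D]$,
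\begin{equation}\label{eq:kernel}
|\EE_\theta K_m-\theta^m\phi(y-\theta)|\le\alpha\phi(y-\theta),\qquad
\EE_\theta K_m^2\le\alpha^2\phi(y-\theta).
\end{equation}
Then $\hat\calR_n(D)\le Cb^7\alpha^2+Cb^2e^{D^2}/n$.
\end{lemma}

\begin{proof}
Fix $y\in\calI$. Put $H=H(\hat G,G_n)$, $S=f_{\hat G}(y)+f_{G_n}(y)$, and $d_m=\int\theta^m\phi(y-\theta)\,d(\hat G-G_n)(\theta)$. By Cauchy--Schwarz and \eqref{eq:kernel},
$$
\Big|\int K_m(f_{\hat G}-f_{G_n})\Big|\le H\Big\{2\int K_m^2(f_{\hat G}+f_{G_n})\Big\}^{1/2}\le\alpha H\sqrt{2S},
$$
so $|d_m|\le\alpha S+\alpha H\sqrt{2S}$. At the point $y$,
$$
t_{\hat G}-t_{G_n}=\frac{d_1-t_{G_n}d_0}{f_{\hat G}}=\frac{d_1-t_{\hat G}d_0}{f_{G_n}},
$$
and one of the denominators is at least $S/2$. Hence, when $H^2\le C_0b^4/n$,
$$
(t_{\hat G}(y)-t_{G_n}(y))^2\le Cb^2\alpha^2\Big(1+\frac{b^4}{nf_{G_n}(y)}\Big)\qquad\text{for all }y\in\calI.
$$
The density of $Y^*$ is at most $nf_{G_n}$, and $\calI$ has length at most $3b$. With Lemma~\ref{lem:hell}, this gives $\EE(t_{\hat G}(Y^*)-\delta_S)^2\le Cb^7\alpha^2+4D^2n^{-2}$. The EB rule is PI, so its regret equals $\EE(t_{\hat G}(Y^*)-\delta_{PI})^2$. This is at most $2\EE(t_{\hat G}(Y^*)-\delta_S)^2+2\Delta_S$, and Theorem~\ref{thm:general} bounds the last term.
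\end{proof}

\paragraph{Short intervals.}
We truncate a Hermite expansion, a device used for other problems by \citet{CL11} and \citet{CW26}. Let $M$ be an integer with $6Db\le M\le y_0^2$. For $y\in\calI$ put $\rho=M/y$, so that $2D\le\rho\le y$ and $D^2\le M$. Expand $z^me^{yz-z^2/2}=\sum_kc_{m,k}z^k$. Cauchy's estimate on $|z|=\rho$ gives $|c_{m,k}|\le ye^{2M}\rho^{-k}$. Set
$$
K_m=\phi(y)\sum_{k<M}c_{m,k}\He_k,
$$
where $\He_k$ is the probabilists' Hermite polynomial. We have $\EE_\theta\He_k=\theta^k$ and, for $k<M$,
$$
\EE_\theta\He_k^2=k!\sum_{i\le k}\binom ki\frac{\theta^{2i}}{i!}\le(2M)^ke^M.
$$
Since $\theta^m\phi(y-\theta)=\phi(y)\sum_kc_{m,k}\theta^k$, it follows that
\begin{align*}
|\EE_\theta K_m-\theta^m\phi(y-\theta)|&\le2\phi(y)ye^{2M}(Dy/M)^M,\\
(\EE_\theta K_m^2)^{1/2}&\le\phi(y)yMe^{3M}(2y^2/M)^{M/2}.
\end{align*}
As $\phi(y)\le\phi(y-\theta)$ and $\phi(y)\le Cb^3/n$, condition \eqref{eq:kernel} holds with
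$$
\alpha^2=Cb^9\big\{(CDb/M)^{2M}+n^{-1}(Cb^2/M)^M\big\}.
$$

Fix a small $\eta>0$. For fixed $D$, take $M=\lceil(1+\eta)\log n/\log\log n\rceil$. The two terms in braces are then $n^{-1-\eta+o(1)}$ and $n^{-1}e^{(1+\eta+o(1))\ell_n}$. For $D=o(b)$, take $M=\lceil\eta b^2\rceil$. The first term is then smaller than any power of $1/n$, and the second is $n^{-1+2\eta\log(C/\eta)+o(1)}$. Applying Lemma~\ref{lem:kernel} and letting $\eta\downarrow0$ proves the upper bound in (i) and the first claim of (ii).

\paragraph{Intervals of length up to $(1/2-\epsilon)b$.}
We use the Bernstein--Walsh theorem \citep[Theorem~6.3.1]{R95} in the following form. If a compact set in $\mathbb C$ has connected complement, then a function holomorphic near the set can be approximated uniformly on it by polynomials of degree less than $M$, with error at most $Ce^{-aM}$. Here $a,C>0$ do not depend on $M$.

Let $\rho=e^{1/2+\epsilon/4}$ and $\mathcal W=[e^{(1+\epsilon)/2},e]$. The disc $\{|w|\le\rho\}$ and the segment $\mathcal W$ are disjoint, and their union has connected complement. So for $m=0,1$ there are polynomials $A_m(w)=\sum_{k<M}c_{m,k}w^k$ with
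$$
|A_m(w)|\le Ce^{-aM}\ \text{ on the disc},\qquad
\Big|A_m(w)-\frac{(1-\log w)^m\log w}{w-1}\Big|\le Ce^{-aM}\ \text{ on }\mathcal W,
$$
where $a,C$ depend only on $\epsilon$. Replacing the coefficients by their real parts preserves these bounds. By Cauchy's estimate, $|c_{m,k}|\le Ce^{-aM}\rho^{-k}$.

For $y\in\calI$, take $M=\lfloor ay^2\rfloor$ and define
$$
K_m(y-s)=y^{m+1}c_{m,k}\,e^{s^2/2}\qquad\text{for }k\le sy<k+1,\quad k=0,\dots,M-1,
$$
with $K_m=0$ elsewhere. Put $x=y-\theta$ and $w=e^{x/y}$. For large $n$ we have $D\le(1-\epsilon)y/2$, so $w\in\mathcal W$. Also $\theta=y(1-\log w)$. Using $\phi(x-s)=\phi(x)e^{xs-s^2/2}$, we obtain
\begin{align*}
\frac{\EE_\theta K_m}{\phi(x)}&=y^mA_m(w)\frac{w-1}{\log w}=\theta^m+O(ye^{-aM}),\\
\frac{\EE_\theta K_m^2}{\phi(x)}&\le y^3e^{M^2/(2y^2)}\sum_kc_{m,k}^2e^{k+1}\le Cy^3e^{-3aM/2}.
\end{align*}
The last inequality uses $\rho^2>e$ and $M\le ay^2$. Thus \eqref{eq:kernel} holds with $\alpha^2=Cb^3e^{-a^2y_0^2}=n^{-2a^2+o(1)}$. Since $e^{D^2}/n\le n^{-1/2}$, Lemma~\ref{lem:kernel} proves the second claim of (ii).\hfill$\square$

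\subsection{Proof of the lower bounds in Theorem~\ref{thm:EB}}

We use Le Cam's two-point method, after the usual reduction to i.i.d.\ priors \citep[as in][]{PW21}.

\begin{lemma}\label{lem:lecam}
Let $D\le b/2$ and let $n$ be large. If $G_0,G_1$ are distributions on $[0,D]$ with $\chi^2(f_{G_1}\|f_{G_0})\le1/(4n)$, then
$$
\calR_n(D)\ge\frac1{16}\inf_{b\le y\le2b}(t_{G_1}(y)-t_{G_0}(y))^2.
$$
\end{lemma}

\begin{proof}
The rule $t_i=t_{G_i}(Y^*)$ is PI, so $R(\btheta,\delta_{PI})\le R(\btheta,t_i)$ for every $\btheta$. When the $\theta_j$ are i.i.d.\ from $G_i$, the data have law $\PP_i=f_{G_i}^{\otimes n}$ and $t_i$ is the posterior mean of $\theta_J$. Averaging over these priors shows that the maximal regret of any $\delta$ is at least
$$
\max_{i=0,1}\int(\delta-t_i)^2d\PP_i\ge\frac14\int(t_1-t_0)^2\min(d\PP_0,d\PP_1).
$$
The total variation distance between $\PP_0$ and $\PP_1$ is at most $\frac12(e^{1/4}-1)^{1/2}<0.3$. Moreover $\PP_0(b\le Y^*\le2b)\ge1-e^{-1}-n\Phib(3b/2)\ge0.6$. Restricting the last integral to this event gives the claim.
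\end{proof}

\paragraph{Part (iii).}
By monotonicity we may take $D=b/2$. Let $G_0$ be the point mass at $0$. Let $G_1$ put mass $\eta=\frac12n^{-1/2}e^{-D^2/2}$ at $D$ and the rest at $0$. Then $\chi^2(f_{G_1}\|f_{G_0})=\eta^2(e^{D^2}-1)\le1/(4n)$. Under $G_1$, the posterior odds of $D$ at any $y\ge b$ are at least
$$
\eta e^{Db-D^2/2}=\tfrac12n^{-1/2}e^{b^2/4}\asymp b^{-1/2}.
$$
Hence $t_{G_1}(y)\ge c\sqrt b$, while $t_{G_0}=0$. Lemma~\ref{lem:lecam} gives $\calR_n(D)\ge cb$.

\paragraph{Part (i).}
Let constants depend on the fixed $D$. Put $M=\lfloor\log n/\log\log n\rfloor$ and $a=D/M$. For a small constant $c_1\in(0,1)$, define
$$
\psi(y)=\eta(e^{ay}-1)^M,\qquad\eta=c_1n^{-1/2}a^{-M}(4M)^{-M/2}.
$$
Separate the positive and negative terms of the binomial expansion to write $\psi=\psi_1-\psi_0$. Each $\psi_i$ is a positive combination of functions $e^{\theta y}$ with $\theta\in[0,D]$. Its coefficients sum to at most $\eta2^M=c_1n^{-1/2}(M/D^2)^{M/2}\le1$, because $(M/D^2)^M\le(\log n)^M\le n$ for large $n$. Since $\phi(y)e^{\theta y}=e^{\theta^2/2}\phi(y-\theta)$, there are distributions $G_i$ on $[0,D]$ with
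$$
f_{G_i}=\phi\cdot(1+\psi_i)/z_i,\qquad1\le z_i\le1+e^{D^2/2}.
$$

The ratio $f_{G_1}/f_{G_0}$ equals $(z_0/z_1)\{1+\psi/(1+\psi_0)\}$, so its variance under $f_{G_0}$ is at most $z_0\int\psi^2\phi$. Let $Z$ be standard normal. Using $|e^{ay}-1|\le a|y|e^{a|y|}$, Cauchy--Schwarz, and $\EE Z^{4M}\le(4M)^{2M}$, we get
$$
\chi^2(f_{G_1}\|f_{G_0})\le C\eta^2a^{2M}\EE[Z^{2M}e^{2D|Z|}]\le C\eta^2a^{2M}(4M)^M=\frac{Cc_1^2}{n}.
$$
This is at most $1/(4n)$ when $c_1$ is small.

For $y\in[b,2b]$ and large $n$ we have $\psi'/\psi\ge M/y\ge D+1$, $\psi\ge\eta(ab)^M$, and $1+\psi_1\le2e^{2Db}$. Since $t_{G_i}=\psi_i'/(1+\psi_i)$,
$$
t_{G_1}-t_{G_0}=\frac{\psi'-t_{G_0}\psi}{1+\psi_1}\ge\frac{c_1}{2\sqrt n}\Big(\frac{b^2}{4M}\Big)^{M/2}e^{-2Db}.
$$
Finally, $M\log(b^2/(4M))\sim\ell_n$ and $b=o(\ell_n)$. Lemma~\ref{lem:lecam} therefore gives $\calR_n(D)\ge n^{-1}e^{(1+o(1))\ell_n}$.\hfill$\square$

\end{document}
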